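# A randomized multi-step Levenberg–Marquardt method and the limits of Jacobian reuse along singular Newton paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a solution, reusing one Jacobian for $m$ function values raises the order of the Levenberg–Marquardt method to $m+1$ under a local error bound. We ask whether singular Jacobians can also be saved far from the solution. We consider $n$ equations with a Lipschitz Jacobian whose Newton homotopy leads from the starting point to a solution, with a local error bound and rank $n-k$ along the way. Let $h$ be the scaled initial residual, and let a function value cost $1/m$ of a Jacobian. For large $n$, $1\le k\le n/3$, $C\log n\le h\le n$ and $1\le m\le n$, we study the worst-case cost of reaching the region of quadratic convergence. For deterministic methods the optimal cost is $\Theta(h)$, so reuse gains at most a constant factor, even at rank $n-1$. A new randomized method has expected cost $O\big(h/\log(2+m/(k\log^2n))\big)$. The optimal randomized cost is $\Theta(h)$ for $m\le k+\log n$, and $\Theta(h/\log m)$ for $k^2\log^4n\le m\le n^{1/4}$. If instead $h$ is a large constant and only one Jacobian is allowed, the new method uses $O(k\log^2n)$ function values in expectation, while every deterministic method needs $\Omega(n)$.

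**Keywords:** Systems of nonlinear equations, Levenberg–Marquardt method, Local error bound, Oracle complexity, Randomized algorithms

**MSC:** 65H10, 65H20, 65Y20, 90C30

## 1. Introduction

Consider the system of nonlinear equations
$$F(x)=0,\tag{1}$$
where $F:\mathbb R^n\to\mathbb R^n$ has a Jacobian $J$ with Lipschitz constant $L$. Norms are Euclidean or spectral, $\log$ is the natural logarithm, and $C$ denotes absolute constants.

The Levenberg–Marquardt (LM) method [1, 2] takes the step
$$d=-(J^TJ+\lambda I)^{-1}J^TF .\tag{2}$$
Yamashita and Fukushima [3] showed that it can converge quadratically even when $J$ is singular. It suffices that the local error bound $\|F(x)\|\ge c\operatorname{dist}(x,X^*)$ holds near the solution set $X^*$.

Jacobians are expensive, and the idea of reusing them goes back at least to Shamanskii [4]. Fan [5] applied the matrix in (2) to two successive residuals and obtained order three. Yang [6] obtained order four with three residuals. With $m$ residuals the order is $m+1$; see Fan [7] and Chen, Ma and Su [8]. The aim of [8] is to save Jacobians on singular problems. Its experiments use problems of rank $n-1$ and $n-2$, remote starting points, and the cost $\mathrm{NF}+n\,\mathrm{NJ}$, where NF and NJ count function values and Jacobians. An order of convergence, however, gives no information about the work done far from the solution.

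That work is governed by a number
$$h\ \ge\ L\|F(x_0)\|/c^2 .$$
Under uniform nondegeneracy, Nesterov [9] showed that $O(h)$ Jacobians suffice to reach the region of quadratic convergence. Yudin and Gasnikov [10] proved a matching lower bound, using a single equation, for methods whose iterates and extra function evaluations stay in the span of the Jacobian rows already seen. Global savings from reuse are known for methods that obtain a fresh gradient at every step [11, 12], and there are corresponding lower bounds in optimization [13, 14]. The methods of [5–8] have less information, since a function value approximates a product $Jv$ but not a product $J^Tv$. For a single linear system this distinction is known to be decisive [15].

We study how many Jacobians function values can replace in the singular case. We assume that the solutions of $F(x)=(1-t)F(x_0)$ can be continued from $t=0$ to $t=1$, with the error bound and rank $n-k$ along the way (Assumption 3.1). The task is to find $x$ with
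$$\|F(x)\|\le c^2/(100L).\tag{3}$$
A method knows $n,k,c,L,h$ and $x_0$. It may evaluate $F$ and $J$ anywhere, and it computes in exact arithmetic. Let $W_{\rm det}$ be the least worst-case value of
$$\mathrm{NJ}+\mathrm{NF}/m$$
over deterministic methods. Let $W_{\rm ran}$ be the least worst-case expected value over randomized methods that succeed with probability at least $1/2$. The choice $m=n$ gives the cost measure of [8], divided by $n$.

For large $n$, $1\le k\le n/3$, $C\log n\le h\le n$ and $1\le m\le n$, we prove
$$W_{\rm det}=\Theta(h),\qquad W_{\rm ran}=O\!\left(\frac{h}{\log\big(2+m/(k\log^2n)\big)}\right).$$
We also prove that the second bound is sharp for $m\le k+\log n$ and for $k^2\log^4n\le m\le n^{1/4}$. Thus, in the worst case, no deterministic multi-step method improves on the one-step LM method by more than a constant factor in this phase, but a randomized method does when $m/(k\log^2n)$ is large.

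The reason is that the range of a singular Jacobian can turn in a direction that deterministic queries never see. A random vector has a component of order $n^{-1/2}$ in that direction, and this component can be amplified.

Several tools come from earlier work. Our recursion nests the two-step correction of [5] in the manner of a multilevel W-cycle [16]. It stores vectors as in Krylov recycling [17], and its random test is related to that of Dixon [18]. The lower bounds use a hidden path as in [19], and a resisting oracle [20] with queries grouped into phases, as in [21]. Logarithmic lower bounds for finding a spike in Gaussian noise are due to Simchowitz, El Alaoui and Recht [22]. The reduction of adaptive queries to Gaussian vectors by rotation invariance is used in [15, 23].

Section 2 describes the randomized algorithm, and Section 3 proves its convergence and bounds its cost. Section 4 contains the lower bounds. Section 5 compares the resulting costs.

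## 2. The randomized multi-step algorithm

Replacing $F(x)$ by $(L/c^2)F(cx/L)$, we may assume in Sections 2 and 3 that $c=L=1$ and $\|F(x_0)\|\le h$. Let $n\ge2$ and $0\le k<n$, and put
$$\delta=10^{-4},\qquad \varepsilon=10^{-10}/n,\qquad N=\lceil h/\delta\rceil,\qquad t_i=i/N,\qquad f_t=(1-t)F(x_0).$$

At iteration $i$ we have a point $x_i$ with $F(x_i)\approx f_{t_i}$. We also have an $n\times k$ matrix $V_i$ whose orthonormal columns nearly span the null space. Define
$$G(x)=\begin{pmatrix}F(x)\\ V_i^T(x-x_i)\end{pmatrix}\in\mathbb R^{n+k},\qquad M_i=G'(x_i).$$

The iterations are grouped into cycles of length $s$. The $j$th iteration of a cycle has *level* $j$ and uses an approximation $B_j$ of its matrix $M_i$. The Jacobian is evaluated only at level 1, where we set $B_0=B_1=M_i$.

For $j\ge2$ we need only products with $B_j$. We orthonormalize the vectors to be multiplied as they arrive. For each new basis vector we take one forward difference of $G$ at $x_i$, with step $\delta/\sqrt n$, and we extend linearly. A product then costs at most one function value, and all answers are exact products with one matrix $B_j$ satisfying
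$$\|B_j-M_i\|\le\delta.\tag{4}$$

Each level $j\ge1$ stores a subspace $D_j\subset\mathbb R^n$ and its image under $B_j$. Let $P_j$ be the orthogonal projector onto $(B_jD_j)^\perp$, and put
$$Y_0=(\operatorname{range}B_0)^\perp,\qquad Y_j=P_jY_{j-1}.$$
These spaces have dimension at most $k$. They hold the residual directions that the algorithm cannot currently remove.

At the current level $j$, let $\hat Y$ be the span of those left singular vectors of $P_j|_{Y_{j-1}}$ whose singular values are at least $1/40$. Let $\Pi$ be the orthogonal projector onto $\hat Y^\perp$.

To *enlarge $D_j$ by $d$* means to add $d$ to $D_j$, update the objects above, abandon the procedures in progress, and restart the current call of Follow.

**Procedure $\mathrm{Solve}_j(w)$.** If $j=0$, return
$$d=(B_0^TB_0)^{-1}B_0^Tw,\qquad y=w-B_0d .$$
If $j\ge1$, compute
$$(d_1,y_1)=\mathrm{Solve}_{j-1}(w),\qquad (d_2,y_2)=\mathrm{Solve}_{j-1}(w-B_jd_1-y_1),$$
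and put $d'=d_1+d_2$ and $y'=y_1+y_2$. If $\|P_jy'\|>2\|w\|$, enlarge $D_j$ by $d'$. Otherwise take $d''\in D_j$ with $B_jd''=y'-P_jy'$, and return $(d,y)=(d'+d'',P_jy')$.

Since $B_0^TB_0=J^TJ+VV^T$, the base of the recursion is a frozen LM step, damped on the approximate null space.

**Procedure $\mathrm{Correct}(x,b)$.** Put $w=\Pi(b-G(x))$. If $\|w\|\le\varepsilon^2$, return $x$. Otherwise compute $(d,y)=\mathrm{Solve}_j(w)$ at the current level, replace $x$ by $x+d$, and repeat.

**Procedure $\mathrm{Follow}(b)$.**

*Step 1.* Compute $z_+=\mathrm{Correct}(x_i,b)$. If $\|G(z_+)-b\|\le\varepsilon$, return $z_+$.

*Step 2.* Set $b_+=b$, $b_-=(f_{t_i},0)$ and $z_-=x_i$. While $\|b_+-b_-\|>\varepsilon$, compute $\bar b=(b_++b_-)/2$ and $z=\mathrm{Correct}(x_i,\bar b)$. The pair $(z,\bar b)$ replaces $(z_-,b_-)$ if $\|G(z)-\bar b\|\le\varepsilon$, and replaces $(z_+,b_+)$ otherwise.

*Step 3.* Put $r=G(z_+)-b_+$. If $\|r\|\ge10\varepsilon$, enlarge the space $D_j$ of the current level by $z_+-z_-$.

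*Step 4.* Otherwise draw a uniformly random unit vector $g\in\mathbb R^{n+k}$, run $\mathrm{Correct}(z_+,G(z_+)+\varepsilon g)$, and go to Step 1.

The point computed in Step 4 is discarded. The purpose of that step is to provoke an enlargement.

**Algorithm 2.1.**

*Step 1.* Given $x_0$ and $s\ge1$, let the columns of $V_0$ be an orthonormal basis of $\ker J(x_0)$. Set $i=0$.

*Step 2.* If $s$ divides $i$, start a new cycle with the Jacobian $J(x_i)$ and $D_1=\dots=D_s=\{0\}$.

*Step 3.* For the coordinate vectors $u_1,\dots,u_k$ of $\mathbb R^k$, compute
$$z_l=\big(\mathrm{Follow}(f_{t_i},\sqrt\varepsilon\,u_l)-x_i\big)/\sqrt\varepsilon .$$
With $Z=(z_1,\dots,z_k)$, set $V_{i+1}=Z(Z^TZ)^{-1/2}$.

*Step 4.* Set $x_{i+1}=\mathrm{Follow}(f_{t_{i+1}},0)$ and increase $i$ by one. Stop if $i=N$, and otherwise go to Step 2.

## 3. The global convergence

**Assumption 3.1.** The Jacobian is $L$-Lipschitz on $\mathbb R^n$, and $L\|F(x_0)\|/c^2\le h$. There are nonempty closed sets $X_t\subset\{x:F(x)=f_t\}$, $0\le t\le1$, with $x_0\in X_0$, such that:

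(a) $\|F(x)-f_t\|\ge c\operatorname{dist}(x,X_t)$ whenever $\operatorname{dist}(x,X_t)\le c/L$;

(b) $\operatorname{dist}(x,X_{t'})\le|t-t'|\,\|F(x_0)\|/c$ for all $x\in X_t$ and all $t'$;

(c) $\operatorname{rank}J(x)=n-k$ for all $x\in X_t$.

Condition (a) is the local error bound for each equation of the homotopy, and (b) says that its solutions can be continued. For $k\ge1$, solvability of the intermediate equations is a real restriction. It arises naturally in parameter continuation for a system $H(x,t)=0$ with redundant equations, written as $F(x,t)=(H(x,t),t-T)$.

We first record what the one-step method achieves, by the argument of [3].

**Lemma 3.2.** *Under Assumption 3.1, the $(n-k)$th singular value of $J$ is at least $1$ on each $X_t$. Moreover, $\lceil100h\rceil$ LM steps, each with one Jacobian and one function value, achieve (3).*

*Proof.* Let $x\in X_t$, and let $v\perp\ker J(x)$ be a unit vector. For small $\eta>0$, let $p$ be a point of $X_t$ nearest to $x+\eta v$. Then $\|p-x\|\le2\eta$ and $F(p)=F(x)$, so $J(x)(p-x)=O(\eta^2)$. Hence $v^T(p-x)=O(\eta^2)$, and $\operatorname{dist}(x+\eta v,X_t)\ge\eta-O(\eta^2)$. Letting $\eta\to0$ in (a) gives $\|J(x)v\|\ge1$.

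Next suppose $\operatorname{dist}(x,X_t)\le\|F(x)-f_t\|\le1/100$ and $\|f_{t'}-f_t\|\le1/100$. Put $b=f_{t'}-F(x)$. By (a) and (b), $\operatorname{dist}(x,X_{t'})\le\|b\|\le1/50$. Let $d$ minimize $\|J(x)d-b\|^2+\|b\|^2\|d\|^2$, with $d=0$ if $b=0$. Comparison with the step to a nearest point of $X_{t'}$ bounds the minimum by $\frac54\|b\|^4$. Therefore
$$\|d\|\le1.2\|b\|,\qquad \|F(x+d)-f_{t'}\|\le2\|b\|^2 .$$
By (a), the hypothesis holds again for $x+d$ and $t'$. ∎

With $t=t'=1$, the last estimate gives quadratic convergence from the final point. It also applies to the output of Algorithm 2.1.

### 3.1. Properties of the trial step

We shall prove by induction that
$$\operatorname{dist}(x_i,X_{t_i})\le\|F(x_i)-f_{t_i}\|\le\varepsilon,\qquad \|J(x_i)V_i\|\le5\delta,\qquad \|M_i-M_{i-1}\|\le27\delta .\tag{5}$$
For $i=0$ the last condition is omitted and the others are clear. Until Theorem 3.8, we assume (5) up to the current iteration.

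The matrix $J(x_i)(I-V_iV_i^T)$ vanishes on the range of $V_i$. By Lemma 3.2 and (5), its $(n-k)$th singular value is at least $1-6\delta$. Hence $\sigma_{\min}(M_i)\ge1-11\delta$. By (4), all levels in use satisfy
$$\sigma_{\min}(B_j)\ge3/4,\qquad\|B_j-B_{j-1}\|\le1/100 .\tag{6}$$

Let $\Omega$ be the closed ball of radius $30\delta$ about $x_i$, and let $B$ be the matrix of the current level. On $\Omega$ we have $\|G'-B\|\le1/100$, and so $\sigma_{\min}(G')\ge1/2$. For $x,x'\in\Omega$,
$$\|G(x)-G(x')-B(x-x')\|\le\frac{\|x-x'\|}{100},\qquad \|G(x)-G(x')\|\ge\frac{\|x-x'\|}2 .\tag{7}$$

**Lemma 3.3.** *If $\mathrm{Solve}_j(w)$ returns $(d,y)$, then $y\in Y_j$ and*
$$\|y\|\le2\|w\|,\quad\|w-B_jd-y\|\le\tfrac1{16}\|w\|,\quad\|B_jd\|\le3.1\|w\|,\quad\|d\|\le7\|w\|.$$
*At the current level, also $\|\Pi(w-Bd)\|\le\|w\|/8$.*

*Proof.* The last two displayed inequalities follow from the first two and (6). The case $j=0$ is clear.

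For $j\ge1$, induction and (6) give
$$\|w-B_jd_1-y_1\|\le\left(\tfrac1{16}+\tfrac7{100}\right)\|w\|\le\tfrac14\|w\|.$$
Applying this estimate to the second call as well, we obtain
$$y'\in Y_{j-1},\qquad\|y'\|\le\tfrac52\|w\|,\qquad\|w-B_jd'-y'\|\le\tfrac1{16}\|w\|.\tag{8}$$
Since $B_jd+y=B_jd'+y'$, the first two inequalities follow from (8) and the test in the procedure. Finally, the definition of $\Pi$ gives $\|\Pi y\|=\|\Pi P_jy'\|\le\|y'\|/40\le\|w\|/16$. ∎

**Lemma 3.4.** *Consider a call $\mathrm{Correct}(x,b)$ made by the algorithm, and put $\rho=\|b-G(x)\|$. The call stays in $\Omega$ and takes $O(\log n)$ steps. Unless an enlargement interrupts it, it returns $z$ with*
$$\|\Pi(G(z)-b)\|\le\varepsilon^2,\qquad\|z-x\|\le10\rho,\qquad\|G(z)-G(x)\|\le5\rho .$$

*Proof.* By Lemma 3.3 and (7), a step within $\Omega$ has length at most $7\|w\|$ and changes $G$ by at most $3.2\|w\|$. It multiplies $\|w\|$ by at most $\frac18+\frac7{100}\le\frac14$. Summing the geometric series gives the bounds.

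The calls in Steps 1 and 2 of Follow start at $x_i$ with $\rho\le2\delta$. The call in Step 4 starts within $20\delta$ of $x_i$ with $\rho=\varepsilon$. By induction on the steps, none of them leaves $\Omega$. ∎

### 3.2. Boundedness of the number of enlargements

**Lemma 3.5.** *At most $2201^sk$ enlargements occur in one cycle.*

*Proof.* Write $P_Y$ for the orthogonal projector onto a subspace $Y$, and put
$$\Phi_j=\operatorname{tr}(P_jP_{Y_{j-1}})\in[0,k].$$
Suppose an enlargement of $D_j$ changes $P_j$ to $P_j^+$. Then $P_j-P_j^+$ is an orthogonal projector. Hence, for every nonzero $y'\in Y_{j-1}$, the decrease of $\Phi_j$ is at least
$$\big(\|P_jy'\|^2-\|P_j^+y'\|^2\big)/\|y'\|^2 .\tag{9}$$

First consider an enlargement in $\mathrm{Solve}_j$. Here $\|P_jy'\|>2\|w\|$, while (8) gives
$$\|P_j^+y'\|=\|P_j^+(y'+B_jd')\|\le\tfrac{17}{16}\|w\|.$$
Since $\|y'\|\le\frac52\|w\|$, the quotient (9) exceeds $0.4$.

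Next consider an enlargement by $d=z_+-z_-$ in Step 3 of Follow. The vector $G(z_+)-G(z_-)$ differs from $r$ by at most $2\varepsilon\le\|r\|/5$. By (7), $\|d\|\le2.4\|r\|$ and $\|Bd-r\|\le\|r\|/4$. Since $\|\Pi r\|\le\varepsilon^2$, the nonzero vector $y=r-\Pi r\in\hat Y$ satisfies $\|Bd-y\|\le\|y\|/2$. Write $y=P_jy'$ with $y'\in Y_{j-1}$ and $\|y'\|\le40\|y\|$. Then
$$\|P_j^+y'\|=\|P_j^+(y-Bd)\|\le\|y\|/2,$$
so (9) is at least $3/6400>1/2200$.

An enlargement at a level below $j$ changes the map $P_{j-1}\cdots P_1$ by rank at most one. The new $Y_{j-1}$ therefore lies in the sum of the old one and a line, and $\Phi_j$ increases by at most $1$. Enlargements above level $j$ do not affect $\Phi_j$.

Let $E_j$ be the number of enlargements at levels $1,\dots,j$, with $E_0=0$. We have shown that $E_j-E_{j-1}\le2200(k+E_{j-1})$. Hence $k+E_j\le2201^jk$. ∎

### 3.3. The random test

The next lemma says that the overdetermined equations solved by Follow are consistent. It is a quantitative relative of the description of solution sets under an error bound in [24].

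**Lemma 3.6.** *If $t_i\le t\le t_{i+1}$ and $\|a\|\le\delta$, then $G(p)=(f_t,a)$ for some $p\in\Omega$.*

*Proof.* Choose $p_0\in X_t$ with $\|p_0-x_i\|\le2\delta$. Let $p$ minimize
$$\varphi(x)=\|V_i^T(x-x_i)-a\|+\tfrac14\|x-p_0\|$$
over $X_t$. Since $\varphi(p_0)\le3\delta$, we have $\|p-x_i\|\le14\delta$, and $e=a-V_i^T(p-x_i)$ satisfies $\|e\|\le3\delta$.

On the $k$-dimensional space $\ker J(p)$ we have $\|V_i^Tv\|=\|G'(p)v\|\ge\|v\|/2$. So some $v\in\ker J(p)$ satisfies $V_i^Tv=e$ and $\|v\|\le2\|e\|$. Then $\|F(p+v)-f_t\|\le2\|e\|^2$, and the error bound gives $p'\in X_t$ within $2\|e\|^2$ of $p+v$. Consequently
$$\varphi(p')\le\varphi(p)-\tfrac12\|e\|+\tfrac52\|e\|^2 .$$
Minimality of $p$ forces $e=0$. ∎

**Lemma 3.7.** *Conditionally on the past, Step 4 of Follow causes an enlargement with probability at least $1/2$.*

*Proof.* In Step 4 we have $\varepsilon<\|r\|<10\varepsilon$ and $\|\Pi r\|\le\varepsilon^2$. Let $\mathcal N=(\operatorname{range}G'(z_+))^\perp$, which has dimension $k$.

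By Lemma 3.6 and (7), $b_+=G(p)$ for some $p$ with $\|z_+-p\|\le2\|r\|$. Since $G'$ is 1-Lipschitz, expansion at $z_+$ gives
$$\|P_{\mathcal N}r\|\le2\|r\|^2\le20\varepsilon\|r\|.$$
Thus $y=r-\Pi r$ is a nonzero vector of $\hat Y$ with $\|P_{\mathcal N}y\|\le22\varepsilon\|y\|$.

It follows that there is a unit vector $\nu\in\mathcal N$ with $\|P_{\hat Y}\nu\|\le22\varepsilon$. Indeed, if $\dim\hat Y<k$ we can take $\nu\perp\hat Y$. If $\dim\hat Y=k$, the map $P_{\mathcal N}:\hat Y\to\mathcal N$ and its adjoint have the same singular values. The vector $\nu$ is determined before $g$ is drawn.

Suppose Correct returns a point $z'$ without an enlargement, and put $u=G(z')-G(z_+)-\varepsilon g$. Lemma 3.4 gives $\|z'-z_+\|\le10\varepsilon$, $\|u\|\le6\varepsilon$ and $\|\Pi u\|\le\varepsilon^2$. Hence
$$\varepsilon|\nu^Tg|\le|\nu^T(G(z')-G(z_+))|+|\nu^Tu|\le50\varepsilon^2+133\varepsilon^2 .$$
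A uniform unit vector in $\mathbb R^{n+k}$ satisfies $|\nu^Tg|\le\eta$ with probability at most $\eta\sqrt{n+k}$. For $\eta=183\varepsilon$ this is less than $1/2$. ∎

### 3.4. Cost of the algorithm

**Theorem 3.8.** *Under Assumption 3.1, Algorithm 2.1 terminates with probability one, and its output satisfies (3). It uses $\lceil N/s\rceil$ Jacobians. The expected number of function values in each cycle is at most $C\,5000^s(k+1)\log^2n$. Consequently, for $k\ge1$ and $m\ge1$,*
$$W_{\rm ran}\le C\left(1+\frac h{\log\big(2+m/(k\log^2n)\big)}\right).\tag{10}$$

*Proof.* We first show that (5) passes to $i+1$ when the calls of Follow return. By (7), $\|x_{i+1}-x_i\|\le2(\delta+2\varepsilon)\le3\delta$. Hence $\operatorname{dist}(x_{i+1},X_{t_{i+1}})\le5\delta$, and the error bound gives the first part of (5).

Similarly $\|z_l\|\le3$, and Taylor's formula gives $\|M_iz_l-(0,u_l)\|\le7\sqrt\varepsilon$. Since $7\sqrt{k\varepsilon}\le\delta$, we obtain
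$$\|J(x_i)Z\|\le\delta,\qquad\|M_i(Z-V_i)\|\le6\delta,\qquad\|Z-V_i\|\le12\delta .$$
The singular values of $Z$ are therefore within $12\delta$ of $1$. It follows that $\|V_{i+1}-V_i\|\le24\delta$ and $\|J(x_i)V_{i+1}\|\le2\delta$. Together with $\|J(x_{i+1})-J(x_i)\|\le3\delta$, this proves the rest of (5).

A pass through Follow ends with a return, an enlargement, or a random test without an enlargement. A cycle has at most $s(k+1)$ passes of the first kind. By Lemma 3.5 it has at most $2201^sk$ of the second. By Lemma 3.7, the expected number of the third kind is at most the expected number of the second.

Each pass makes $O(\log n)$ calls of Correct. Each call takes $O(\log n)$ steps, and each step uses $O(2^s)$ function values. This proves termination and the bound for one cycle.

For (10), take the largest $s\ge1$ with $5000^sk\log^2n\le m$. If there is none, use Lemma 3.2. ∎

If $k=0$, then $\Pi=I$ and Follow always returns in Step 1, so no random vector is drawn. The next section shows that randomization cannot be avoided once $k\ge1$.

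## 4. The lower bounds

In this section $n$ exceeds a sufficiently large absolute constant, $1\le k\le n/3$ and $h\le n$. We use two standard estimates.

A uniform unit vector $v\in\mathbb R^p$ and a fixed unit vector $x$ satisfy [25]
$$\Pr\big(|x^Tv|>\tfrac14\big)\le2e^{-p/32}.\tag{11}$$
For a $p\times p'$ standard Gaussian matrix with $p'\le p$, and for $\eta>0$, each of the inequalities
$$\sigma_{\max}\le\sqrt p+\sqrt{p'}+\eta,\qquad\sigma_{\min}\ge\sqrt p-\sqrt{p'}-\eta\tag{12}$$
fails with probability at most $e^{-\eta^2/2}$ [26].

### 4.1. The hard equations

Let $n/2\le d\le n-k-1$, and fix a unit vector $u\in\mathbb R^k$. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'\le2$.

A *link of length $q\ge1$* consists of a unit vector $v\in\mathbb R^d$ and a smooth family of linear maps $A(\tau):\mathbb R^d\to\mathbb R^d\times\mathbb R^k$. The family is constant for $\tau\le0$ and for $\tau\ge q$, and
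$$A(0)y=(y,0),\qquad A(q)v=(0,u),\qquad\sigma_{\min}(A(\tau))\ge\tfrac12 .$$
We also require $\|A\|$, $\|A'\|$ and $\|A''\|$ to be bounded by a fixed absolute constant.

Take links $(A_1,v_1),\dots,(A_K,v_K)$ of length $q$ and a fixed unit vector $v_0$. Put $T=2q+1$. *Stage $i$* is the interval $[(i-1)T,iT]$. With $\tau=t-(i-1)T$, define $\gamma(t)$ and $\mathcal A(t)$ on this stage as follows.

| Part of the stage | $\gamma(t)$ | $\mathcal A(t)$ |
|---|---|---|
| $0\le\tau\le q$ | $v_{i-1}$ | $A_i(\tau)$ |
| $q\le\tau\le q+1$ | $v_{i-1}+\chi(\tau-q)(v_i-v_{i-1})$ | $A_i(q)$ |
| $q+1\le\tau\le T$ | $v_i$ | $A_i(T-\tau)$ |

Extend both functions by constants outside $[0,KT]$. Let $\beta$ be a fixed smooth function with $\beta=1$ on $(-\infty,\frac1{16}]$ and $\beta=0$ on $[\frac14,\infty)$. Let $\bar e\in\mathbb R^{d+k}$ be a fixed unit vector. For $x\in\mathbb R^d$, $z\in\mathbb R^k$ and $t\in\mathbb R$, set
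$$H(x,t)=\bar e+\beta(\|x-\gamma(t)\|^2)\big(\mathcal A(t)(x-\gamma(t))-\bar e\big),\qquad F(x,z,t)=\big(H(x,t),\,t-KT\big).\tag{13}$$
The starting point is $(v_0,0,0)$, where $\|F\|=KT$. If $d+k+1<n$, append variables $w$ and equations $w=0$; they play no further role.

**Lemma 4.1.** *The map (13) satisfies Assumption 3.1 with $c=1/10$ and an absolute constant $L\ge2$, provided that $100LKT\le h$.*

*Proof.* We have $H=\bar e$ unless $\|x-\gamma(t)\|\le1/2$. Hence the first two derivatives of $F$ are bounded by an absolute constant.

The set $X_{t^*/(KT)}$ is $\{(\gamma(t^*),z,t^*):z\in\mathbb R^k\}$. Since $\|\gamma'\|\le4$, condition (b) holds. A point at distance $\rho\le c/L\le1/20$ from this set has $\|x-\gamma(t)\|\le5\rho\le1/4$. Its shifted residual is therefore
$$\big(\mathcal A(t)(x-\gamma(t)),\,t-t^*\big).$$
This has norm at least $\frac12\|(x-\gamma(t),t-t^*)\|\ge\rho/10$, which proves (a). The same formula gives (c). ∎

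By scaling, these particular values of $c$ and $L$ are no restriction. From now on $K=\lfloor h/(100LT)\rfloor$.

Say that $x$ *misses* $v$ if $|x^Tv|\le\|x\|/4$. The *answer* of a link to a vector $y$ consists of $y^Tv$ and all the vectors $A(\tau)y$. A random link is *$R$-resistant* if both of the following hold:

- $v$ is uniform on the unit sphere.
- For every procedure that submits $R$ vectors, each chosen from the answers to the previous ones, all of them miss $v$ with probability at least $1-n^{-2}$.

**Lemma 4.2.** *Let $K\ge1$ and $2\le R\le n$, and build (13) from independent $R$-resistant links. For any method, the following holds with probability at least $3/4$: if its output satisfies (3), then*
$$\mathrm{NJ}+\mathrm{NF}/(R-1)\ge K.\tag{14}$$

*Proof.* Suppose $v_{i-1}$ misses $v_i$, and $x$ misses both. On stage $i$ we then have $\|\gamma\|^2\ge3/8$ and $x^T\gamma\le\|x\|/4$. Thus $\|x-\gamma\|^2\ge5/16$, and $H=\bar e$ near $(x,t)$. Wherever $\gamma=v_i$, the same conclusion needs only that $x$ miss $v_i$.

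Treat the output as one more query, and continue with dummy queries. Divide the queries into phases. A phase ends with its first Jacobian query or its $(R-1)$th query, whichever comes first.

Consider a modified run. In phase $i\le K$, a query with $t<iT-q$ receives the true answer. Any other query is answered as if $H\equiv\bar e$. The first $i$ phases of this run do not depend on links $i+1,\dots,K$.

Within phase $i$, the function value at $(x,z,t)$ is determined by the earlier links and by the answers of link $i$ to $v_{i-1}$ and $x$. Here we use that $A_i(q)v_i=(0,u)$ is known. By resistance, $v_{i-1}$ and the $x$-parts of all queries in phase $i$ miss $v_i$, except with probability $n^{-2}$. By independence and (11), each of these queries misses each later $v_{i'}$, except with probability $2e^{-d/32}$. The total failure probability is at most $Kn^{-2}+2K^2Re^{-d/32}\le1/4$.

If there is no failure, the first paragraph shows that the modified run agrees with the true run for $K$ phases. Every query in these phases has $H=\bar e$ or $t<KT-q$, and so $\|F\|\ge1$ there. An output satisfying (3) must therefore come after $K$ complete phases, which gives (14). ∎

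### 4.2. Turning the range

For a $d\times k'$ matrix $V$ with orthonormal columns and $k'\le k$, regard $\mathbb R^{k'}$ as a subspace of $\mathbb R^k$ containing $u$. Then
$$A(\tau)y=\big(y-\chi(\tau)VV^Ty,\ \chi(\tau)V^Ty\big),\qquad v=Vu,\tag{15}$$
is a link of length 1, with $\sigma_{\min}(A(\tau))\ge1/\sqrt2$.

**Lemma 4.3.** *(a) Let $q=1$ and $K\ge1$. For every deterministic method there is a map (13) on which (3) implies (14) with $R=\lfloor d/2\rfloor$.*

*(b) If $k\ge2000\log n$, there is a $\lfloor k/100\rfloor$-resistant link of length 1.*

*Proof.* (a) Use (15) with $k'=1$, and construct the modified run of Lemma 4.2. During phase $i$, answer each submitted vector $y$ by $y^Tv_i=0$ and $A_i(\tau)y=(y,0)$.

When the last query of the phase arrives, choose a unit vector $v_i$ orthogonal to $v_{i-1}$ and to the $x$-parts of all queries of this phase. This makes the answers correct. The available subspace has dimension at least $d/2$, and there are at most $n^2$ earlier queries. By (11), we can choose $v_i$ so that all of them miss it. Then answer the last query. No failure occurs in the sense of Lemma 4.2, so (14) follows.

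(b) Use (15) with $k'=k$ and $V$ uniformly distributed. Reveal the range of $V$, and write $V=\bar VO$, where $\bar V$ is a known orthonormal basis and $O$ is a Haar orthogonal matrix. The answer to $y$ is determined by $O^T\bar V^Ty$.

Orthonormalize the vectors $\bar V^Ty$ as they arrive. The image under $O^T$ of each new basis vector is uniform on the sphere orthogonal to the previous images. Hence all vectors $O^T\bar V^Ty$ lie in a uniformly distributed subspace of dimension $R=\lfloor k/100\rfloor$.

The ratio $|y^Tv|/\|y\|$ is at most the length of the projection of $u$ onto that subspace. This length is distributed as $\|(g_1,\dots,g_R)\|/\|g\|$ for a standard Gaussian $g\in\mathbb R^k$. By (12) with $\eta=\sqrt k/20$, it exceeds $1/4$ with probability at most $2e^{-k/800}\le n^{-2}$. ∎

### 4.3. A resistant link for rank $n-1$

A random query exposes the link (15) when $k'=1$. We therefore mask the turn with noise, and first twist the matrix so that each amplification of the hidden direction takes many queries. The twist uses the classical factorization of orthogonal Hessenberg matrices into plane rotations [27].

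**Lemma 4.4.** *Let $\ell=2^r\ge2$, and let $e_0,\dots,e_{\ell-1}$ be the standard basis of $\mathbb R^\ell$. There is a smooth family of orthogonal matrices $Q(\tau)$, equal to $I$ for $\tau\le0$ and constant for $\tau\ge r$, such that*
$$Q(\tau)e_i\in\operatorname{span}(e_0,\dots,e_{i+1})\quad(i<\ell-1),\qquad Q(r)e_{\ell-1}=-e_0 .$$
*Its first two derivatives are bounded by an absolute constant.*

*Proof.* For $1\le i<\ell$, let $2^{\mu(i)}$ be the largest power of two dividing $i$. Let $Q_i(\tau)$ be the plane rotation taking $e_{i-1}$ towards $e_i$ through the angle $\frac\pi2\chi(\tau-\mu(i))$. Put $Q=Q_1\cdots Q_{\ell-1}$. The two displayed properties follow by applying the factors in turn.

For $\tau\in[j,j+1]$, the factors with $2^{j+1}\mid i$ equal $I$. So $Q$ is block diagonal with blocks of size $2^{j+1}$. Exactly one factor varies in each block, which bounds the derivatives. ∎

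**Lemma 4.5.** *Let $2\le\ell=2^r\le2n^{1/4}$, and let $d$ be a multiple of $\ell$. There is an $R$-resistant link of length $r+1$ with*
$$R=\ell\left(1+\left\lfloor\frac{\log n}{10\log(200\sqrt\ell)}\right\rfloor\right).$$

*Proof.* **The link.** Put $M=d/\ell$. Write vectors of $\mathbb R^d$ as $\sum_ie_i\otimes x_i$ with $x_i\in\mathbb R^M$, and call $x_i$ *row $i$*. Fix a unit vector $a\in\mathbb R^M$, and put $\hat v=e_{\ell-1}\otimes a$ and $S(\tau)=Q(\tau)\otimes I$.

Let $U$ be a Haar orthogonal matrix. Independently, let $\Xi$ be a $d\times d$ matrix with independent $N(0,1/(400d))$ entries. Define
$$\Lambda=\Xi(I-\hat v\hat v^T)+(e_0\otimes a)\hat v^T,\qquad v=U\hat v,$$
$$A(\tau)y=\Big(U\big[S(\tau)+\chi(\tau-r)\Lambda\big]U^Ty,\ \ \chi(\tau-r)(v^Ty)\,u\Big).$$
For $\tau\ge r$ and $\chi=\chi(\tau-r)$, the bracket equals
$$S(r)(I-\chi\hat v\hat v^T)+\chi\,\Xi(I-\hat v\hat v^T).$$
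Hence $A(r+1)v=(0,u)$, and $\sigma_{\min}(A(\tau))\ge1/\sqrt2-\|\Xi\|$. This is a link whenever $\|\Xi\|\le1/5$.

By (12), that condition fails with probability at most $e^{-2d}$. In that case we replace $\Xi$ by $0$. This changes probabilities by at most $e^{-2d}$, so we may analyze the unmodified Gaussian matrix.

**Exposing the randomness.** We may assume that the submitted vectors $y_1,\dots,y_R$ are linearly independent. Put $\mathcal T_j=\operatorname{span}(U^Ty_1,\dots,U^Ty_j)$.

We construct subspaces $\{0\}=\mathcal Z_0\subset\mathcal Z_1\subset\cdots$. After step $j$ we will have exposed $U$ on $\mathcal Z_j$ and $\Xi$ on $j$ orthonormal vectors. Each exposure is determined by what was exposed before. Conditionally on this history, $U$ and $\Xi$ therefore remain independent, $U$ is uniform among the orthogonal extensions of its exposed part, and $\Xi$ is Gaussian on the unexposed directions. Step $j$ has three parts.

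(i) Choose a unit vector $\zeta\perp U\mathcal Z_{j-1}$ with $y_j\in U\mathcal Z_{j-1}+\mathbb R\zeta$. Then $U^T\zeta$ is uniform on the unit sphere of $\mathcal Z_{j-1}^\perp$. Multiply it by the norm of an independent standard Gaussian vector in $\mathcal Z_{j-1}^\perp$, and add an independent standard Gaussian vector in $\mathcal Z_{j-1}$. The result $g_j$ is a standard Gaussian vector, independent of the history, and
$$U^Ty_j\in\mathcal Z_{j-1}+\mathbb Rg_j .$$

(ii) If $\hat v\in\mathcal T_j$, stop and draw all remaining Gaussian vectors independently. Otherwise extend $w_1,\dots,w_{j-1}$ to a basis $w_1,\dots,w_j$ of $\mathcal T_j$ whose projections onto $\hat v^\perp$ are orthonormal. Then
$$\Lambda w_j=\frac{g_j'}{20\sqrt d}+(w_j^T\hat v)\,e_0\otimes a,\tag{16}$$
where $g_j'$ is a new independent standard Gaussian vector.

(iii) Call row 0 of $\Lambda w_j$ *marked*. Call its other rows, and all rows of $g_j$, *free*. Let $\mathcal Z_j$ consist of the vectors whose row $i$, for each $i$, is a combination of the free rows of steps at most $j$ and the marked rows of steps at most $j-i$. Expose $U$ on $\mathcal Z_j$.

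The subspaces are proper, because $2\ell R<M$. By Lemma 4.4, $S(\tau)$ raises the row index by at most one. Thus $\mathcal Z_j$ contains $U^Ty_j$, $S(\tau)U^Ty_j$ and $\Lambda U^Ty_j$. The history therefore determines the answer to $y_j$, and the construction can continue.

**Growth of the overlap.** Let $\Gamma$ be the $M\times2\ell R$ matrix whose columns are the rows of all $g_j$ and $g_j'$, divided by $\sqrt M$. We have $M\ge n^{3/4}/4$ and $2\ell R\le8\sqrt n\log n$. Applying (12) with $\eta=n^{1/4}$ gives
$$\sigma_{\min}(\Gamma)\ge\tfrac12,\qquad\|\Gamma^Ta\|\le n^{-1/9},\tag{17}$$
except with probability $2e^{-\sqrt n/2}$. Assume (17).

Put $\omega_j=\|P_{\mathcal T_j}\hat v\|$, with $\omega_j=0$ for $j\le0$. The choice of the basis in (ii) gives
$$\sum_{i\le j}(w_i^T\hat v)^2=\omega_j^2/(1-\omega_j^2).$$

Let $x\in\mathcal T_j\subset\mathcal Z_{j-1}+\mathbb Rg_j$. Its last row involves only the marked rows of steps at most $j-\ell$. By (16), this row has the form $(\Gamma+a\theta^T)\xi$, where the only possibly nonzero entries of $\theta$ are $20\sqrt\ell\,w_i^T\hat v$ for $i\le j-\ell$. In particular, $\|\theta\|\le40\sqrt\ell\,\omega_{j-\ell}$ if $\omega_{j-\ell}\le1/4$. By (17),
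$$|x^T\hat v|\le(n^{-1/9}+\|\theta\|)\|\xi\|,\qquad\|x\|\ge(\tfrac12-\|\theta\|)\|\xi\| .$$
It follows that, whenever $\omega_{j-\ell}\le1/4$,
$$\omega_j\le4n^{-1/9}+160\sqrt\ell\,\omega_{j-\ell}.$$
If $\|\theta\|>1/4$, this inequality is trivial because its right side exceeds $1$.

Induction now gives, for $j\le R$ and large $n$,
$$\omega_j\le4n^{-1/9}(200\sqrt\ell)^{\lceil j/\ell\rceil-1}\le4n^{-1/90}\le\tfrac14 .$$
So the construction never stops in (ii), and every $y_j$ misses $v$. The total failure probability is below $n^{-2}$. ∎

### 4.4. Cost of an arbitrary method

**Theorem 4.6.** *Let $n$ be sufficiently large, $1\le k\le n/3$, $h\le n$ and $1\le m\le n$. On the class defined by Assumption 3.1:*

*(a) $W_{\rm det}\ge h/C-1$;*

*(b) if $m\le n^{1/4}$, then $W_{\rm ran}\ge\dfrac h{C\log(2+m/\log n)}-1$;*

*(c) if $m\le k+\log n$, then $W_{\rm ran}\ge h/C-1$.*

*Proof.* Inequality (14) implies
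$$\mathrm{NJ}+\mathrm{NF}/m\ge K\min\{1,(R-1)/m\}.$$
For a randomized method, success and the event of Lemma 4.2 occur together with probability at least $1/4$. Averaging over the links gives a fixed map on which the expected cost is at least a quarter of this bound. Since $K\ge h/(Cq)-1$, it remains to find links of the required length with $R-1\ge m/C$.

For (a), use Lemma 4.3(a), where $R-1\ge n/5$.

For (b), let $\ell\ge2$ be the least power of two with $\ell\ge\min\{m,(m/\log n)^2\}$. Then $\ell\le2n^{1/4}$, and we can choose $d$ to be a multiple of $\ell$. Lemma 4.5 gives $R\ge\ell$ and $R\ge\sqrt\ell\,(\log n)/C$. Hence $R-1\ge R/2\ge m/C$, while $q=1+\log_2\ell\le C\log(2+m/\log n)$.

For (c), use Lemma 4.3(b) if $k\ge2000\log n$. Otherwise $m\le2001\log n$, and (b) applies. ∎

## 5. Comparison of the costs

Lemma 3.2 and Theorems 3.8 and 4.6 give the following result.

**Theorem 5.1.** *Let $n$ be sufficiently large, $1\le k\le n/3$ and $C\log n\le h\le n$. On the class defined by Assumption 3.1, the optimal worst-case cost $\mathrm{NJ}+\mathrm{NF}/m$ of achieving (3) is as follows.*

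| Price $m$ of a Jacobian | Deterministic | Randomized |
|---|---|---|
| $1\le m\le k+\log n$ | $\Theta(h)$ | $\Theta(h)$ |
| $k^2\log^4n\le m\le n^{1/4}$ | $\Theta(h)$ | $\Theta(h/\log m)$ |
| any $1\le m\le n$ | $\Theta(h)$ | $O\big(h/\log(2+m/(k\log^2n))\big)$ |

In the measure $\mathrm{NF}+n\,\mathrm{NJ}$, the optimal deterministic cost is therefore $\Theta(nh)$, and one-step LM continuation attains it. For $k\le\sqrt n$, Algorithm 2.1 has expected cost $O(nh/\log n)$.

The gap in function values is much larger when the number of Jacobians is fixed.

**Corollary 5.2.** *Fix a sufficiently large constant $h$. Let $n$ be large and $1\le k\le n/3$, and allow only one Jacobian. To achieve (3) under Assumption 3.1, Algorithm 2.1 uses $O(k\log^2n)$ function values in expectation. In the worst case, every randomized method needs $\Omega(k+\log n)$ in expectation, and every deterministic method needs at least $n/5$.*

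*Proof.* Take $s=N$ in Theorem 3.8. For the lower bounds, use Lemma 4.3, or Lemma 4.5 with $\ell=2$. These links have length at most 2, so $K\ge2$. With $\mathrm{NJ}\le1$, inequality (14) gives $\mathrm{NF}\ge R-1$. ∎

## 6. Conclusions

Near a solution, the local error bound lets a singular Jacobian be reused to the same order as a nonsingular one. Along a singular Newton path the situation is different. In the parameter range of Theorem 5.1, the loss of a single rank limits every deterministic method to a constant-factor saving in the worst case. Randomization gives a saving that grows logarithmically once a Jacobian costs more than about $k\log^2n$ function values, and this saving is optimal in the ranges shown in the table.

The randomized upper and lower bounds do not match throughout the window $k+\log n<m<k^2\log^4n$, and we have not proved a matching randomized lower bound for general $m>n^{1/4}$. The hard equations are guaranteed to satisfy the error bound only near the path, so stronger global assumptions may allow larger savings. Finally, the constants in Algorithm 2.1 were chosen to keep the proofs short. They are large, and the algorithm has not been tested numerically.

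## References

[1] K. Levenberg, A method for the solution of certain non-linear problems in least squares, Quart. Appl. Math. 2 (1944) 164–168.

[2] D. W. Marquardt, An algorithm for least-squares estimation of nonlinear parameters, J. Soc. Indust. Appl. Math. 11 (1963) 431–441.

[3] N. Yamashita, M. Fukushima, On the rate of convergence of the Levenberg–Marquardt method, Computing Suppl. 15 (2001) 239–249.

[4] V. E. Shamanskii, A modification of Newton's method, Ukrainian Math. J. 19 (1967) 118–122.

[5] J. Fan, The modified Levenberg–Marquardt method for nonlinear equations with cubic convergence, Math. Comp. 81 (2012) 447–466.

[6] X. Yang, A higher-order Levenberg–Marquardt method for nonlinear equations, Appl. Math. Comput. 219 (2013) 10682–10694.

[7] J. Fan, A Shamanskii-like Levenberg–Marquardt method for nonlinear equations, Comput. Optim. Appl. 56 (2013) 63–80.

[8] L. Chen, Y. Ma, C. Su, An efficient $m$-step Levenberg–Marquardt method for nonlinear equations, preprint.

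[9] Yu. Nesterov, Modified Gauss–Newton scheme with worst case guarantees for global performance, Optim. Methods Softw. 22 (2007) 469–483.

[10] N. Yudin, A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355.

[11] N. Doikov, E. M. Chayti, M. Jaggi, Second-order optimization with lazy Hessians, arXiv:2212.00781.

[12] C. Liu, L. Luo, J. C. S. Lui, An enhanced Levenberg–Marquardt method via Gram reduction, arXiv:2412.08561.

[13] X. Zhang, L. Chen, C. Liu, J. Zhang, Near-optimal convex optimization with lazy second-order oracles, arXiv:2610.03222.

[14] W. Wu et al., Gradient-Hessian query tradeoffs: matching lower bounds in logarithmic dimension, arXiv:2610.22208.

[15] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.

[16] O. Axelsson, P. S. Vassilevski, Algebraic multilevel preconditioning methods I, Numer. Math. 56 (1989) 157–177.

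[17] M. L. Parks, E. de Sturler, G. Mackey, D. D. Johnson, S. Maiti, Recycling Krylov subspaces for sequences of linear systems, SIAM J. Sci. Comput. 28 (2006) 1651–1674.

[18] J. D. Dixon, Estimating extremal eigenvalues and condition numbers of matrices, SIAM J. Numer. Anal. 20 (1983) 812–814.

[19] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989) 379–416.

[20] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[21] W. Wu et al., Near-optimal deterministic exact-value complexity for smooth convex optimization, arXiv:2609.18230.

[22] M. Simchowitz, A. El Alaoui, B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, Proc. 50th ACM STOC, 2018.

[23] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, J. ACM 71 (2024).

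[24] R. Behling, A. Iusem, The effect of calmness on the solution set of systems of nonlinear equations, Math. Program. 137 (2013) 155–165.

[25] K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, Cambridge University Press, 1997, 1–58.

[26] K. R. Davidson, S. J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.

[27] W. B. Gragg, The QR algorithm for unitary Hessenberg matrices, J. Comput. Appl. Math. 16 (1986) 1–8.
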